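# Perfect Simulation of Rational Expectations Equilibria in Monotone Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perfect samplers for economic models take a law of motion as input, and so inherit the error made in solving the model. This paper develops a sampler that works directly from the equilibrium conditions. It applies when each of a family of bounded variables is the expectation of a smooth function of others, with slopes bounded below by a positive constant. Forward-looking behavior, heterogeneous agents and aggregate shocks are allowed. The output is a binary variate whose mean is exactly an equilibrium value. The sampler needs no approximate solution and no rate of convergence, and it terminates almost surely for every variable if and only if the equilibrium is unique. Under compactness and continuity conditions, three properties are equivalent: its expected cost is bounded, the equilibrium is unique and regular, and equation residuals bound solution errors linearly. At a unique equilibrium that is not regular, no valid sampler with the same access to the model has bounded expected cost. We obtain exact draws of stationary capital, observed with Gaussian measurement error, in the neoclassical growth model with bounded IID shocks and bounded marginal utility. We also obtain exact stationary draws in a storage model with linear demand, Gaussian harvests and limited capacity.

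*Journal of Economic Literature Classification:* C15, C62, C63

*Keywords:* Perfect sampling, rational expectations, coupling from the past, determinacy

## 1. Introduction

Simulation of a stationary equilibrium involves two errors. One arises because the model is solved approximately, and the other because the simulation starts away from the stationary distribution. Nishimura and Stachurski (2010) removed the second error for a class of regenerative models by adapting the coupling from the past (CFTP) method of Propp and Wilson (1996). Kamihigashi and Stachurski (2015) did the same for industry dynamics. These algorithms detect by themselves when to stop, so the user need not know how fast the model converges.

The first error remains. In the application of Nishimura and Stachurski, the draws are exact for a policy computed by fitted value iteration, and small policy errors can matter for inference (Fernández-Villaverde, Rubio-Ramírez and Santos, 2006). Models without regeneration, including the neoclassical growth model, were left open.

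CFTP does not address the first error because it only follows dependence on the past. In a rational expectations equilibrium, a variable also depends nonlinearly on expectations of future variables and on averages over other agents, which depend on further expectations and averages. Following these links produces a tree that typically grows exponentially.

In this paper we show that, for monotone economies, a finite part of this tree suffices to remove both errors. Proposition 2.1 converts smooth equilibrium conditions with positive slopes into random monotone Boolean functions, without approximation. Algorithm 1 composes these functions and discards branches that can no longer affect the result. It returns a binary variate whose mean is the exact equilibrium value of a chosen variable.

The main result, theorem 3.1, determines when the expected cost is bounded. Under compactness and continuity conditions, this happens precisely when the equilibrium is unique and its linearization is invertible. An equivalent condition is that solution errors are at most a constant times equation residuals, which is the property that justifies reporting Euler equation errors (Santos, 2000). The algorithm uses bounds on the variables and on derivatives of the primitives, but it does not use this constant, a contraction modulus or an approximate solution. Moreover, if any valid procedure with the same access to the model has bounded expected cost at a unique equilibrium, then so does algorithm 1.

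Several ingredients are known. CFTP on trees appears in Aldous and Bandyopadhyay (2005) and Broutin, Devroye and Fraiman (2020). Mach, Sturm and Swart (2020) relate monotone recursions on trees to extremal fixed points, and our lemma 3.1 is a version of that relation. The threshold in theorem 3.1 is closest to two results for Galton–Watson trees. Johnson, Podder and Skerman (2020) use pivotal nodes to decide whether a fixed point is a function of the tree. Holroyd and Martin (2021) show that the expected length of certain games is finite inside the uniqueness region and infinite on its boundary. These results concern measurability and depth, whereas we must bound the total number of nodes examined, with a continuum of node types. The pruning is that of game tree search (Knuth and Moore, 1975). Anand and Jerrum (2022) give a recursive perfect sampler for spin systems, tuned so that its recursion is subcritical.

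Proposition 2.1 is a monotone Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005), built from the combinations of Bernstein polynomials of Butzer (1953). An, Henderson and Ryzhik (2023) give related voting representations of polynomials. Randomized methods for Bellman equations, such as those of Rust (1997), Grill et al. (2019) and Meunier, Reisinger and Zhang (2025), use a known contraction modulus and return approximations.

Section 2 sets out the model and constructs the Boolean representation. Section 3 contains the algorithm and the main theorem. Section 4 treats growth and storage, and section 5 concludes.

## 2. Formulation of the Problem

Let $\mathbb S$ be a Polish space, whose elements we call *sites*. A site names a variable and the circumstances in which it is evaluated, typically a history of shocks. Variables have known bounds and are scaled to $[0,1]$. Let $\mathscr V$ be the set of measurable $v\colon\mathbb S\to[0,1]$, and let $\|\cdot\|$ be the supremum norm. An *equilibrium* is a fixed point in $\mathscr V$ of

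$$Tv(s)=\int \Phi_{s,u}\big(v(\tau_1(s,u)),\dots,v(\tau_d(s,u))\big)\,\nu(s,du). \tag{1}$$

All maps are jointly measurable, and some $\Phi_{s,u}$ may have fewer than $d$ arguments. We suppose that one can draw from $\nu(s,\cdot)$ and evaluate $\Phi_{s,u}$ and the $\tau_i$.

When sites are histories $(z_0,z_{-1},\dots)$, the exogenous process is a stationary Feller Markov chain on a compact metric space that can be simulated in both directions of time. IID sequences are one example. Histories carry the product topology, and their coordinates are generated when first needed and then stored. Yesterday's site is obtained by deleting $z_0$, and tomorrow's by prefixing a new draw. Evaluating an equilibrium along a random history gives a stationary equilibrium process.

**Example 2.1.** Consider technology adoption with externalities, in the spirit of Frankel and Pauzner (2000). A continuum of firms have independent exogenous states $x_t$ and share an independent aggregate state $z_t$. The flow gain from using the technology is $\pi(x_t,z_t,n_t)\in(0,1)$, where $n_t$ is the fraction of users. Each period, a firm revises its status with probability $\lambda\in(0,1)$, and then faces an IID cost of being a user until its next revision. With discount factor $\beta$ and $\tilde\beta=\beta(1-\lambda)$, equilibrium requires

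$$
\begin{aligned}
w_t&=(1-\tilde\beta)\,\pi(x_t,z_t,n_t)+\tilde\beta\,\mathbf E_t w_{t+1},\\
q_t&=(1-\lambda)q_{t-1}+\lambda\Lambda(w_t),\\
n_t&=\mathbf E[q_t\mid z_t,z_{t-1},\dots].
\end{aligned}
$$

Here $w_t$ is the normalized value of adoption, $\Lambda$ is the distribution function of the normalized cost, and $q_t$ is the probability that a firm with the given histories is a user. This has the form (1). A site consists of one of the three names, an aggregate history and an individual history. A recursive formulation would carry the cross-sectional distribution as a state variable.

In place of a stochastic recursive sequence, we use the following notion. A *gate* consists of sites $s_1,\dots,s_N$, with $N\ge0$, and a nondecreasing function $g\colon\{0,1\}^N\to\{0,1\}$. We extend $g$ multilinearly to $[0,1]^N$, so that $g(p)$ is its mean under independent Bernoulli$(p_i)$ inputs. A stochastic kernel from sites to gates *represents* $T$ if

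$$Tv(s)=\mathbf E_s\, g(v(s_1),\dots,v(s_N))\qquad(v\in\mathscr V,\ s\in\mathbb S). \tag{2}$$

**Assumption 2.1.** $T$ has a representation for which
$$\omega(\delta):=\sup_s\mathbf E_s[N\min\{1,N\delta\}]\to0\quad\text{as }\delta\to0.$$

**Assumption 2.2.** $\mathbb S$ is compact, and $Tv$ is continuous whenever $v$ is.

Assumption 2.1 implies that $\bar N:=\sup_s\mathbf E_sN$ is finite, but $\bar N$ may be arbitrarily large. The next result verifies the assumption from the primitives.

**Proposition 2.1.** *Let $r\ge4$, $\gamma>0$ and $L<\infty$. Suppose that each $\Phi=\Phi_{s,u}$ is either the identity on $[0,1]$, or is of class $C^r$ with derivatives up to order $r$ bounded by $L$ and*

$$\gamma\le\Phi\le1-\gamma,\qquad \partial_i\Phi\ge\gamma\ \text{ for every argument } i. \tag{3}$$

*Then $T$ has a representation with $\sup_s\mathbf P_s\{N\ge n\}=O(n^{-(r-1)/2})$. In particular, assumption 2.1 holds.*

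PROOF. The identity is already a gate. For any other $\Phi$, say with $d$ arguments, we construct a random nondecreasing Boolean function of an array of bits with $d$ rows. Its mean will be $\Phi(p)$ when the entries are independent and those in row $i$ are Bernoulli$(p_i)$. Drawing $u$ and assigning the site $\tau_i(s,u)$ to every entry of row $i$ then gives (2). Constants below depend only on $d,r,\gamma,L$.

Let $b$ be an array with $M=2^{r-1}n$ columns and row means $x$. For $n\le m\le M$, draw $m$ entries without replacement from each row, independently across rows. Let $Y$ be the vector of sample means, and set $A_m(b)=\mathbf E\,\Phi(Y)$.

Let $\Delta$ denote the change in a function of $b$ when a given entry in row $i$ is raised from 0 to 1. That entry is sampled with probability $m/M$, in which case $Y_i$ rises by $1/m$. Hence

$$M\Delta A_m=\mathbf E\,\partial_i\Phi(Y').$$

Here $Y'$ agrees with $Y$ except that $Y_i'=(H+\Theta)/m$, where $H$ counts the ones among $m-1$ entries drawn from the other $M-1$, and $\Theta$ is independent and uniform on $[0,1]$.

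Two facts hold for both $Y$ and $Y'$. First, $\mathbf E|Y-x|^j=O(n^{-j/2})$ for $j\le r$. This follows from Hoeffding's (1963) bound $2e^{-2mt^2}$ on the probability that the mean of $m$ bits drawn without replacement deviates by $t$ from its expectation. Second, the expectation of a polynomial in $Y$ of degree at most $r-2$ is a polynomial in $1/m$ of degree at most $r-2$. Indeed, the $j$-th factorial moment of the number of ones in a sample of size $m$ is $m(m-1)\cdots(m-j+1)$ times a factor that does not depend on $m$. The same holds for $H$ with $m-1$ in place of $m$.

Choose weights $\lambda_0,\dots,\lambda_{r-2}$ such that $\sum_l\lambda_lq(2^{-l})=q(0)$ for every polynomial $q$ of degree at most $r-2$. Define

$$R_n=\sum_l\lambda_lA_{2^ln},\qquad D_n=R_{2n}-R_n.$$

Expand $\Phi$ and $\partial_i\Phi$ around $x$ to degree $r-2$. By the second fact, the Taylor polynomials contribute nothing to $D_n$ or to $M\Delta D_n$. The first fact bounds the remainders, giving

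$$|D_n|\le\epsilon_n,\qquad M|\Delta D_n|\le\epsilon_n,\qquad \epsilon_n:=C_0n^{-(r-1)/2}.$$

It also gives $R_n=\Phi(x)+O(n^{-1/2})$ and $M\Delta R_n=\partial_i\Phi(x)+O(n^{-1/2})$.

Now let the entries be independent Bernoulli variables as above. The mean of $A_m$ is the $m$-th Bernstein polynomial of $\Phi$ at $p$, whatever the value of $M$. Thus the mean of $R_n$ tends to $\Phi(p)$. Let $\ell(b)=1+\sum_ix_i$. Its mean does not depend on $M$ either, and $M\Delta\ell=1$. With $n_j=2^jn_0$ and $\epsilon=\sum_{j\ge0}\epsilon_{n_j}$, telescoping yields

$$\Phi(p)=\mathbf E[R_{n_0}-\epsilon\ell]+\sum_{j\ge0}\mathbf E[D_{n_j}+\epsilon_{n_j}\ell].$$

The $j$-th bracket in the sum is nondecreasing in $b$, with values in $[0,(d+2)\epsilon_{n_j}]$. For large $n_0$, (3) shows that the first bracket is nondecreasing, with values in $[0,1-(d+2)\epsilon]$. These upper bounds sum to one.

Select a bracket with probability equal to its upper bound, and draw $V$ uniformly between zero and that bound. Let $g(b)=1$ exactly when the bracket exceeds $V$. This $g$ is nondecreasing and has mean $\Phi(p)$. The tail bound follows from the selection probabilities. ∎

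In example 2.1, both assumptions hold if $\pi$ and $\Lambda$ take values in $(0,1)$ and are smooth in $n$ and $w$ respectively, with jointly continuous derivatives and positive slopes.

From now on we fix a representation satisfying assumption 2.1. By (2), $T$ preserves order and pointwise limits, and is Lipschitz with constant $\bar N$. Hence

$$\underline v_n:=T^n0\uparrow\underline v,\qquad \bar v_n:=T^n1\downarrow\bar v,$$

where $\underline v$ and $\bar v$ are the least and greatest equilibria. Put $\delta_n=\|\bar v_n-\underline v_n\|$.

Write $g_i(v,j)$ for $g(v(s_1),\dots,v(s_N))$ with the $i$-th argument replaced by $j$. At an equilibrium $v^*$, define a positive operator on bounded measurable functions by

$$Kh(s)=\mathbf E_s\sum_{i=1}^N[g_i(v^*,1)-g_i(v^*,0)]\,h(s_i).$$

The bracket is $\partial_ig$, which is itself the multilinear extension of a Boolean function. It therefore changes by at most $\min\{1,N\delta\}$ when each argument moves by at most $\delta$. Integrating along a segment gives

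$$\|Tv-Tv^*-K(v-v^*)\|\le\|v-v^*\|\;\omega(\|v-v^*\|). \tag{4}$$

Thus $K$ is the derivative of $T$ at $v^*$. We call $v^*$ *regular* if $I-K$ has a bounded inverse.

## 3. Perfect Sampling

Algorithm 1 grows a tree whose nodes are labeled by sites. A node is *resolved* once it has been assigned a value.

```
create an unresolved root with label s ;
repeat
    for each unresolved leaf do
        draw an independent gate at the leaf's site ;
        attach unresolved children with labels s_1, ..., s_N ;
    end
    for each unresolved node that has a gate, deepest first, do
        evaluate the gate with all unresolved children set to 0 ;
        evaluate the gate with all unresolved children set to 1 ;
        if the two results agree then
            assign this value to the node and delete its descendants ;
    end
until the root is resolved ;
return the value of the root
```

Algorithm 1: Perfect sampling from the equilibrium conditions

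The *cost* $W$ is the number of gates drawn. Every pass draws at least one gate, so $W<\infty$ is equivalent to termination.

For sufficiently smooth models, $W$ also controls the arithmetic. A gate need only be re-evaluated when one of its children is resolved. For the gates of proposition 2.1, one evaluation takes $O(N^d)$ operations and evaluations of $\Phi$. If $r\ge2d+4$, then $\sup_s\mathbf E_sN^{d+1}<\infty$. Since each gate is drawn after the decision to request it, the expected number of operations is then $O(\mathbf E_sW)$.

For the analysis, imagine that the whole tree is drawn in advance, without deletions. For each node $a$, with gate $g_a$ and children $a1,\dots,aN$, set

$$Y_0^-(a)=0,\quad Y_0^+(a)=1,\quad Y_{n+1}^\pm(a)=g_a\big(Y_n^\pm(a1),\dots,Y_n^\pm(aN)\big).$$

Then $Y_n^-$ is nondecreasing in $n$, $Y_n^+$ is nonincreasing, and $Y_n^-\le Y_n^+$. Once the two agree, their common value never changes.

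Induction over passes, and over depth within each pass, now gives the following description. After $n$ passes, a node $a$ at depth $j\le n$ is present exactly when all its proper ancestors are unresolved. If present, it is unresolved exactly when $Y^-_{n-j}(a)<Y^+_{n-j}(a)$, and otherwise it carries their common value.

**Lemma 3.1.** *Algorithm 1 returns 1 with probability $\underline v(s)$, returns 0 with probability $1-\bar v(s)$, and otherwise runs forever.*

PROOF. Subtrees of distinct children are independent given the gate of their parent. By (2) and induction, $Y_n^-$ and $Y_n^+$ at the root have means $\underline v_n(s)$ and $\bar v_n(s)$. The algorithm returns 1 within $n$ passes exactly when $Y_n^-=1$, and returns 0 within $n$ passes exactly when $Y_n^+=0$. Let $n\to\infty$. ∎

When the equilibrium $v^*$ is unique, the output is therefore Bernoulli$(v^*(s))$. Lemma 3.1 does not bound the cost, because the probability of reaching depth $n$ may decay far more slowly than the tree grows. We compute the effect of the deletions using the operators

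$$K_nh(s)=\mathbf E_s\sum_{i=1}^N[g_i(\bar v_n,1)-g_i(\underline v_n,0)]\,h(s_i).$$

**Lemma 3.2.** *With the empty product equal to the identity,*

$$\mathbf E_sW=\sum_{n\ge0}K_{n-1}\cdots K_0\mathbf 1(s). \tag{5}$$

*Moreover, $\|K_n-K\|\le\omega(\delta_n)$ at any equilibrium $v^*$.*

PROOF. Let $W_n$ be the number of gates drawn in pass $n+1$, so that $W_0=1$. Let $W_n^{(i)}$ be the corresponding number for the subtree of child $i$ of the root. By the description above,

$$W_{n+1}=\sum_{i=1}^NW_n^{(i)}\Big[g\big(Y_n^+(1),\dots,Y_n^+(N)\big)-g\big(Y_n^-(1),\dots,Y_n^-(N)\big)\Big].$$

If $W_n^{(i)}>0$, then $Y_n^+(i)=1$ and $Y_n^-(i)=0$. We may therefore substitute these constants in the $i$-th summand. Given the root's gate, the resulting bracket is independent of $W_n^{(i)}$ and has mean $g_i(\bar v_n,1)-g_i(\underline v_n,0)$. Hence $\mathbf E_\cdot W_{n+1}=K_n(\mathbf E_\cdot W_n)$, which proves (5).

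For the second claim, recall that $\underline v_n\le v^*\le\bar v_n$ and that the partial derivatives of $g$ lie in $[0,1]$. The difference between the $i$-th coefficients of $K_n$ and $K$ is

$$[g_i(\bar v_n,1)-g_i(v^*,1)]+[g_i(v^*,0)-g_i(\underline v_n,0)].$$

This is nonnegative, at most one, and at most $\sum_j(\bar v_n-\underline v_n)(s_j)\le N\delta_n$. ∎

Thus, when $\delta_n\to0$, growth of the pruned tree is eventually governed by the derivative of the economic model, regardless of how many inputs the gates have. The cost also bounds the error of every approximate solution.

**Lemma 3.3.** *If the equilibrium $v^*$ is unique and $\mathbf E_sW<\infty$, then*

$$|v(s)-v^*(s)|\le\mathbf E_sW\cdot\|Tv-v\|\qquad(v\in\mathscr V).$$

PROOF. Between $\underline v_n$ and $\bar v_n$, the derivative $\partial_ig$ is at most $g_i(\bar v_n,1)-g_i(\underline v_n,0)$. Hence $|Tv'-Tv''|\le K_n|v'-v''|$ for $v',v''$ in this order interval. Both $T^nv$ and $T^{n+1}v$ lie in it, so by induction

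$$|T^{n+1}v-T^nv|\le\|Tv-v\|\,K_{n-1}\cdots K_0\mathbf 1.$$

Sum over $n$, and use (5) and the pointwise convergence $T^nv\to v^*$. ∎

To compare algorithm 1 with other methods, consider any randomized procedure that is given $s$, adaptively requests independent gates at sites of its choice, and may return a bit. Call it *valid* if, whatever kernel supplies the gates, it returns 1 with probability at most $\bar v(s)$ and 0 with probability at most $1-\underline v(s)$, where $\underline v,\bar v$ are the extremal equilibria for that kernel. A valid procedure may be tuned to one economy and need not terminate on others.

**Theorem 3.1.** *Under assumptions 2.1 and 2.2, the following are equivalent.*

*(a) Algorithm 1 satisfies $\sup_s\mathbf E_sW<\infty$.*

*(b) There are an equilibrium $v^*$ and a constant $c$ such that $\|v-v^*\|\le c\|Tv-v\|$ for all $v\in\mathscr V$.*

*(c) The equilibrium is unique and regular.*

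*(d) The equilibrium is unique, and some valid procedure, applied to this economy, terminates almost surely with an expected number of requests that is bounded in $s$.*

PROOF. Each statement implies that the equilibrium $v^*$ is unique, so we assume this throughout. The continuous functions $\bar v_n-\underline v_n$ decrease to zero, and Dini's theorem gives $\delta_n\to0$. By lemmas 3.1 and 3.3, (a) implies (b) and (d).

*Step 1: (c) implies (b).* Let $e=\|Tv-v\|$. For every $n$,

$$\|v-v^*\|\le\|v-T^nv\|+\delta_n\le(1+\bar N+\dots+\bar N^{n-1})e+\delta_n.$$

Let $B=\|(I-K)^{-1}\|$. Choosing first $n$ and then $e_0>0$, we can ensure that $B\,\omega(\|v-v^*\|)\le1/2$ whenever $e\le e_0$. In that case (4) gives

$$\|v-v^*\|\le B\|(I-K)(v-v^*)\|\le Be+\tfrac12\|v-v^*\|.$$

If $e>e_0$, then $\|v-v^*\|\le1\le e/e_0$. So (b) holds.

*Step 2: each of (b) and (d) bounds the response to a perturbation.* For $\epsilon\in(0,1)$, let $v_\epsilon^+$ be the least fixed point of $(1-\epsilon)T+\epsilon$. Let $v_\epsilon^-$ be the greatest fixed point of $(1-\epsilon)T$. These operators are represented by replacing each gate, with probability $\epsilon$, by the constant 1 or the constant 0 respectively. Comparing iterates gives $v_\epsilon^-\le v^*\le v_\epsilon^+$. We claim that, for some $C\ge1$ and all $\epsilon$,

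$$\|v_\epsilon^+-v_\epsilon^-\|\le C\epsilon. \tag{6}$$

Under (b), this follows from $\|Tv_\epsilon^\pm-v_\epsilon^\pm\|\le\epsilon$.

Under (d), let $c'$ bound the expected number of requests. Run the procedure on the original economy and on the upward perturbation, using the same randomness. The runs agree unless a gate requested in the original run is replaced, which has probability at most $c'\epsilon$. The original run returns 0 with probability $1-v^*(s)$. Validity for the perturbed economy therefore gives

$$1-v^*(s)-c'\epsilon\le1-v_\epsilon^+(s).$$

The downward perturbation likewise gives $v^*(s)-c'\epsilon\le v_\epsilon^-(s)$. This proves (6).

*Step 3: (6) implies (a) and (c).* Let $h=(v_\epsilon^+-v_\epsilon^-)/\epsilon$. Subtracting the two fixed point equations yields

$$h=1+(1-\epsilon)\,\frac{Tv_\epsilon^+-Tv_\epsilon^-}{\epsilon}.$$

Hence $1\le h\le C$. By (4), the quotient differs from $Kh$ by at most $2C\omega(C\epsilon)$. Since $Kh\le\bar NC$, we obtain

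$$Kh\le h-1+2C\omega(C\epsilon)+\epsilon\bar NC.$$

Fix $\epsilon$ so small that the last two terms sum to at most $1/2$. Then

$$Kh\le h-\tfrac12\le\rho h,\qquad\rho:=1-\frac1{2C}.$$

It follows that $\|K^n\|=\|K^n\mathbf 1\|\le C\rho^n$, so $I-K$ is invertible and (c) holds.

By lemma 3.2, $K_nh\le(\rho+C\omega(\delta_n))h$. Since the $K_n$ are positive and $\mathbf 1\le h$, (5) gives

$$\sup_s\mathbf E_sW\le C\sum_{n\ge0}\ \prod_{j<n}\big(\rho+C\omega(\delta_j)\big). \tag{7}$$

The factors tend to $\rho<1$, so the series converges and (a) holds. ∎

Assumption 2.2 was used only to obtain $\delta_n\to0$. The bound (7) depends on the model only through $C$, $\omega$ and $(\delta_n)$, so the dimension of the state does not enter directly. The algorithm uses neither $C$ nor $(\delta_n)$.

A one-site example shows all the possibilities. With probability $p$, let the gate be the majority of three inputs, and otherwise let it be a fair random constant. Then $Tv=p(3v^2-2v^3)+(1-p)/2$, and $K=3p/2$ at $v^*=1/2$. The unpruned tree can be infinite once $p>1/3$, but the expected cost is finite for all $p<2/3$. At $p=2/3$ the algorithm terminates almost surely, and no valid procedure does so at finite expected cost. For $p>2/3$ there are three equilibria.

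Negative slopes can be accommodated by doubling the variables. Suppose that (3) holds with $|\partial_i\Phi|\ge\gamma$. Treat $v$ and $1-v$ as separate unknowns, with equations given by $\Phi$ and $1-\Phi$. Express each argument through whichever unknown makes the slope positive. Each equilibrium $v$ gives an equilibrium $(v,1-v)$ of the doubled system, to which our results apply. Uniqueness for that system is, however, a stronger requirement.

## 4. Applications

When individual states are binary, the output is already a draw of the data. Suppose that the equilibrium in example 2.1 is unique. Draw one aggregate history and any finite number of individual histories, and run algorithm 1 at the corresponding $q$-sites. The result is an exact cross-section of firms from the stationary equilibrium with aggregate shocks. If the equilibrium is also regular, the expected cost per firm is bounded.

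For real-valued variables, repeated runs along one history are conditionally independent. Products of outputs are therefore binary unbiased estimators of the mixed moments of the stationary process. Continuous observations can be obtained as follows.

**Lemma 4.1.** *For each $\sigma>0$, a draw from $N(p,\sigma^2)$ can be generated from independent Bernoulli$(p)$ variates, using an expected number of them that is bounded in $p\in[0,1]$.*

PROOF. Propose $y$ from the density proportional to $\exp\{(y^+-y^2/2)/\sigma^2\}$, where $y^+=\max\{y,0\}$. Draw a Poisson number of variates with mean $|y|/\sigma^2$, and accept if all of them equal $\mathbb 1\{y>0\}$. The acceptance probability is $\exp\{(py-y^+)/\sigma^2\}$, so accepted proposals are $N(p,\sigma^2)$. This probability is at least $e^{-|y|/\sigma^2}$ for all $p$. Wald's identity gives the cost bound. ∎

Our first application is the growth model of Brock and Mirman (1972). A planner with discount factor $\beta\in(0,1)$ and marginal utility $\mu$ consumes $c_t=f(k_{t-1},z_t)-k_t$. The shocks lie in a compact subset $Z$ of a Euclidean space. The Euler equation is

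$$\mu(c_t)=\beta\,\mathbf E_t[\mu(c_{t+1})f_k(k_t,z_{t+1})]. \tag{8}$$

For $k>0$ and $z$ in a closed ball around zero containing $Z$, we assume that $f$ is smooth, with $f_k>0$ and $f_{kk}<0$. We also assume that $\inf_zf_k\to\infty$ as $k\to0$, and that $\sup_zf_k<1$ for large $k$. We take $\mu$ to be smooth on $\mathbb R$ and bounded between two positive constants, with $\mu'<0$. For utilities such as CRRA, this means altering $\mu$ outside a compact interval known to contain stationary consumption. That change leaves (8) intact along the stationary program.

Define

$$\mathcal E(k_-,k,k_+;z,z')=\beta\mu\big(f(k,z')-k_+\big)f_k(k,z')-\mu\big(f(k_-,z)-k\big).$$

This function has positive slopes in $k_-$ and $k_+$. For all small $a>0$, it is positive at $(a,a,a)$ for every $z,z'$. For all large $b$, it is negative at $(b,b,b)$, because both values of $\mu$ approach $\mu(-\infty)$. Fix such $a$ and $b$.

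For small $\eta>0$, the function $\Phi=k+\eta\,\mathcal E$ has three positive slopes and maps $[a,b]^3$ into a compact subset of $(a,b)$. After scaling, (8) takes the form (1) on the space of histories, and both assumptions hold. Algorithm 1 then moves into the past and the future, without computing a policy function.

The proofs use the planner's problem with $k_t\in[a,b]$ and no other constraint. By standard concave dynamic programming (Stokey and Lucas, 1989), it has a continuous optimal policy $k_t=F_{z_t}(k_{t-1})$ that is nondecreasing in capital. With IID shocks, both investment and consumption are nondecreasing functions of output. The signs of $\mathcal E$ at the corners, with its monotonicity in $k_-$ and $k_+$, exclude the choices $a$ and $b$. Hence the policy satisfies (8) at every state.

**Lemma 4.2.** *There is a $\kappa>0$ with the following property. If a measurable function $k$ from histories to $[a,b]$ satisfies (8) everywhere to within $e$, then $|k_0-F_{z_0}(k_{-1})|\le e/\kappa^4$ at every history.*

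PROOF. Choose $\kappa\in(0,1)$ such that, on the relevant compact range, both sides of (8) are at least $\kappa$, and

$$\kappa\le-(\log\mu)'\le1/\kappa,\qquad-\partial_k\log f_k\ge\kappa.$$

Fix a history, and let $(k_t^\circ,c_t^\circ)_{t\ge0}$ be the optimal plan from the same $k_{-1}$. Put $x_t=k_t-k_t^\circ$ and $m_t=\log\mu(c_t)-\log\mu(c_t^\circ)$. Suppose that $x_0>e/\kappa^4$. Since $c_0^\circ-c_0=x_0$, the inequalities

$$m_t\ge\kappa x_0,\qquad x_t\ge\kappa^2x_0 \tag{9}$$

hold at $t=0$.

Suppose they hold at some continuation of length $t$. The ratio of the right-hand sides of (8) for the two plans is at least $\exp(m_t-e/\kappa)$. The ratio of the integrands is then at least this large for some $z_{t+1}$. For that shock,

$$m_{t+1}\ge m_t-e/\kappa+\kappa x_t\ge m_t+(\kappa^3x_0-e/\kappa).$$

Since $f$ is increasing, $x_{t+1}\ge c^\circ_{t+1}-c_{t+1}\ge\kappa m_{t+1}$. Thus (9) holds at $t+1$. Along the path so constructed $m_t\to\infty$, contradicting the bounds on $\mu$. The case $x_0<-e/\kappa^4$ follows by exchanging the two plans. ∎

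Taking $e=0$ shows that every equilibrium of this system follows the exact optimal policy.

**Proposition 4.1.** *In the growth model above, the following hold.*

*(i) Suppose that the shocks are IID, their support $Z\subset\mathbb R$ has at least two points, and $f$ is strictly increasing in $z$. Then algorithm 1 terminates almost surely for almost every history.*

*(ii) Suppose that every $n$-fold composition of the maps $F_z$ has Lipschitz constant at most $A\rho^n$, for some $A<\infty$ and $\rho<1$. Then $\sup_s\mathbf E_sW<\infty$.*

*(iii) If $f(k,z)$ is replaced by $f(k,\varsigma z)$, then $\sup_s\mathbf E_sW<\infty$ for all sufficiently small $\varsigma>0$.*

PROOF. (i) Consumption is strictly increasing in output. Otherwise two output levels would have equal consumption and different investment, although the right-hand side of (8) is strictly decreasing in investment.

Let $z_-<z_+$ be the extreme points of $Z$. At a fixed point $k$ of $F_{z_-}$, next period's consumption is at least current consumption, and is larger with positive probability. Hence (8) gives $\beta\mathbf Ef_k(k,z)>1$. At a fixed point of $F_{z_+}$ the inequality is reversed. Every fixed point of $F_{z_-}$ therefore lies strictly below every fixed point of $F_{z_+}$.

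The iterates of $F_{z_-}$ from $b$ and of $F_{z_+}$ from $a$ converge to such fixed points. By continuity, there are $n$ and $\hat k$ such that, after $n$ steps, the chain from $b$ is below $\hat k$ with positive probability and the chain from $a$ is above $\hat k$ with positive probability. A monotone chain on $[a,b]$ with this property has a unique stationary distribution (Hopenhayn and Prescott, 1992, theorem 2).

The compositions $F_{z_0}\circ\cdots\circ F_{z_{-n}}$, evaluated at $a$ and at $b$, converge monotonically. Their limits are ordered and both have the stationary distribution, so they are almost surely equal. By lemma 4.2, every equilibrium lies between them. Now apply lemma 3.1.

(ii) Let $k$ have residual at most $e$, and let $k^*$ be an equilibrium. We may take $A\ge1$. Applying lemma 4.2 at each of the last $n$ dates gives

$$|k_0-k_0^*|\le\sum_{j<n}A\rho^je/\kappa^4+A\rho^n(b-a).$$

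Letting $n\to\infty$ yields condition (b) of theorem 3.1.

(iii) At $\varsigma=0$, $T$ preserves constants. The extremal equilibria are therefore constant, and both equal the solution $\hat k$ of $\beta f_k(\hat k,0)=1$. At this point the three slopes of $\Phi$ sum to $1+\eta\beta\mu f_{kk}<1$. By continuity, the sum is at most some $\rho<1$ when the arguments lie in a small interval around $\hat k$ and $\varsigma$ is small.

Choose $n$ so that, at $\varsigma=0$, the iterates $\underline v_n$ and $\bar v_n$ correspond to interior points of that interval. These iterates depend continuously on $\varsigma$ in the supremum norm. For small $\varsigma$, all equilibria therefore take values in the interval, where $T$ contracts distances by the factor $\rho$. Hence the equilibrium is unique and $\|K\|\le\rho$, which gives condition (c). ∎

In each case, lemma 4.1 produces exact draws of any finite stretch of the stationary capital series, observed with independent Gaussian errors of any prescribed positive variance. Parts (ii) and (iii) allow correlated shocks of any dimension, and the constants $A$ and $\rho$ need not be known.

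The measurement error cannot in general be removed when the shock distribution is known only through draws. Take logarithmic utility and $f=zk^\alpha$ with $\alpha<1/2$, and let $z$ take two values with probabilities $q$ and $1-q$, where $0<q<1$. Then $\log k_0=\text{const}+\sum_j\alpha^j\log z_{-j}$ determines the entire history. The stationary distributions for different $q$ are thus mutually singular. But a procedure that stops after finitely many draws has output distributions with the same null sets for all such $q$.

Our second application has occasionally binding constraints and needs no measurement error. It is a version of the storage model of Deaton and Laroque (1992). Harvests $U_t$, measured from their mean, are IID $N(0,\sigma^2)$. Inverse demand is $p_0-c$, and storage $I(x)$ is confined to $[0,1]$. Supply obeys

$$X_{t+1}=\alpha I(X_t)+U_{t+1},\qquad\alpha\in(0,1].$$

Since storage is bounded, this chain satisfies Doeblin's condition and has a unique stationary distribution $\psi^*$.

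Let $\theta=\alpha\beta<1$ and $v(b)=\mathbf E\,I(\alpha b+U)$. At supply $x$ and storage $b$, the expected discounted gain from storing another unit is $x-\zeta_v(b)$, where

$$\zeta_v(b)=b+p_0-\theta\big(p_0-\alpha b+v(b)\big).$$

Let $I_v(x)$ be the Lebesgue measure of $\{b\in[0,1]:\zeta_v(b)<x\}$. When $\zeta_v$ is continuous and strictly increasing, this is the storage rule that exhausts arbitrage subject to both constraints. The equilibrium equation on $\mathbb S=[0,1]$ is therefore

$$v(b)=Tv(b):=\mathbf E\,I_v(\alpha b+U)=\int_0^1\mathbf P\{\alpha b+U>\zeta_v(b')\}\,db'. \tag{10}$$

The integrand is the normal distribution function applied to an increasing affine function of $v(b')$. Both assumptions hold, although the storage rule has kinks.

**Proposition 4.2.** *Equation (10) has a unique solution $v^*$, and $\zeta_{v^*}$ is continuous and strictly increasing. Exact draws from the corresponding $\psi^*$ can be generated at finite expected cost.*

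PROOF. Let $\mathscr V_0$ consist of those $v\in\mathscr V$ for which $\alpha b-v(b)$ is nondecreasing. For such $v$, $\zeta_v(b)-b$ is nondecreasing, so $I_v$ has Lipschitz constant one and $Tv\in\mathscr V_0$. Since $0\in\mathscr V_0$, the least equilibrium $v^*$ belongs to $\mathscr V_0$. It is continuous by (10), so $\zeta:=\zeta_{v^*}$ is continuous and strictly increasing.

For any $v\in\mathscr V$, with $e=\|v-v^*\|$,

$$I_{v^*}(x-\theta e)\le I_v(x)\le I_{v^*}(x+\theta e).$$

Hence $\|Tv-v^*\|\le\theta\|v-v^*\|$, and condition (b) of theorem 3.1 holds with $c=1/(1-\theta)$. This gives uniqueness, and Bernoulli$(v^*(b))$ variates at bounded expected cost.

Next let $G(b)=\mathbf P\{I(X)>b\}$ for $X\sim\psi^*$. This equals 1 for $b<0$ and 0 for $b\ge1$. For $b\in[0,1)$, stationarity gives

$$G(b)=\mathbf P\{X>\zeta(b)\}=\mathbf E\,G\big((\zeta(b)-U)/\alpha\big).$$

Run the chain $B_{t+1}=(\zeta(B_t)-U_{t+1})/\alpha$ from $B_0=b$ until it leaves $[0,1)$. This is the dual chain of Siegmund (1976). Each transition is Gaussian with mean affine in $v^*(B_t)$, and so can be drawn by lemma 4.1. The exit probability at each step is bounded below. Since $G(B_t)$ is a martingale up to exit, the chain exits below zero with probability $G(b)$. We thus obtain Bernoulli$(G(b))$ variates at bounded expected cost.

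Finally, let $\varphi$ be the density of $U$, so that $\psi^*$ has density $\mathbf E\,\varphi(x-\alpha I(X))$. Propose $x$ from the density proportional to $\bar\varphi(x)=\max_{0\le i\le1}\varphi(x-\alpha i)$. It suffices to accept with probability

$$A(x)=\mathbf E\,\varphi(x-\alpha I(X))/\bar\varphi(x).$$

For $V$ uniform on $(0,1)$, the set of real $i$ with $\varphi(x-\alpha i)>V\bar\varphi(x)$ is an interval $(b_1,b_2)$ centered at $x/\alpha$. Its endpoints have continuous distributions, so $A(x)=\mathbf E\,G(b_1)-\mathbf E\,G(b_2)$.

If $x\le0$, the first term is one. If $x\ge\alpha$, the second term is zero. In either case one $G$-variate decides acceptance. For $0<x<\alpha$, we have $A(x)\ge\epsilon:=e^{-\alpha^2/2\sigma^2}$. A fair choice between Bernoulli$(1-G(b_1))$ and Bernoulli$(G(b_2))$ has mean $p=(1-A(x))/2$. Whenever $2p\le1-\epsilon$, the algorithm of Huber (2016) turns Bernoulli$(p)$ variates into a Bernoulli$(2p)$ variate, using $O(1/\epsilon)$ of them on average. Accept when this variate is zero.

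The expected number of proposals is $\int\bar\varphi=1+\alpha\varphi(0)$, and each has bounded expected cost. ∎

## 5. Conclusion

For smooth monotone economies with bounded variables, solution error and initialization error can be removed together by an algorithm that decides for itself when to stop. Under compactness and continuity, its expected cost is bounded exactly when the equilibrium is unique and regular. No valid procedure that observes the same gates has bounded expected cost at any other unique equilibrium.

The results are theoretical, and we have not implemented the algorithm. The gates of proposition 2.1 can be large, and the bound (7) can grow exponentially with the number of iterations needed to make $\delta_n$ small. For growth economies covered only by part (i) of proposition 4.1, we have proved termination but not finite expected cost. Kinks that are not smoothed by a shock, as in the Aiyagari model with discrete income, fall outside proposition 2.1.
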